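# Discreteness of Optimal Codebook Distributions in Rate-Distortion-Perception Coding with Limited Common Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the optimizers of the quadratic distortion-rate-perception function with i.i.d. reconstruction, a squared Wasserstein-2 perception constraint, and a finite rate of common randomness. For every nonatomic real source of finite variance, an optimizer exists and every optimal codebook distribution is discrete, with two exceptions. Both occur at perfect realism: the source is Gaussian, or there is no common randomness and the Shannon lower bound is tight. If the perception constraint is inactive, the reconstruction is discrete as well. A parallel theorem holds without the i.i.d. requirement. For the Gaussian source under a weak perception constraint, we also show that the common randomness rate needed to come within $\varepsilon$ of Shannon's distortion-rate function is $\frac12\log\log\frac1\varepsilon+O(1)$, whereas Gaussian reconstructions need $\frac12\log\frac1\varepsilon+O(1)$.

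## I. Introduction

In rate-distortion-perception coding [1], [2], a reconstruction is judged both by its distance from the source and by how closely its distribution resembles that of the source. When resemblance is demanded of whole sequences, the best tradeoff depends on the rate of the randomness shared by the encoder and the decoder. Single-letter formulas are available for perfect realism [3], [4], for i.i.d. reconstructions [5], and for a Wasserstein-2 constraint on the whole block [7]. Each is an optimization over Markov chains $X\leftrightarrow U\leftrightarrow Y$ under two mutual information constraints, and the codebook is drawn from the law of $U$.

Little is known about the optimizers. Explicit solutions have been found for Gaussian and spherical sources [4], [7]–[9], and the Gaussian source is the hardest one under the block constraint [10]. For i.i.d. reconstructions and the Wasserstein-2 measure, even the scalar Gaussian case is covered only by bounds [2, Sec. 3.2]. Xie, Li, Chen, Yu, and Zhang [6] discovered that, at low rates and under a weak perception constraint, an entropy-constrained scalar quantizer outperforms every Gaussian reconstruction. They suggested that discrete reconstructions may be preferable in that regime. Their argument compares two schemes and does not say what an optimal scheme looks like. They also left open whether the optimum is attained, and how to improve the classical lower bound explicitly.

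We show that discreteness is the general rule. It holds at every positive rate, for every finite rate of common randomness, at every positive perception level, and for every nonatomic source of finite variance. At perfect realism with a positive common randomness rate, the Gaussian source solved by Wagner [4] is the only source with a continuous optimal codebook. We then measure what discreteness gains for the Gaussian source: under a weak perception constraint, the excess distortion decays doubly exponentially in the common randomness rate.

The closest earlier result is the theorem of Fix [11] and Rose [12] that the optimal reproduction in classical quadratic rate-distortion theory is discrete unless the Shannon lower bound is tight. Like Smith's theorem on amplitude-constrained channels [13], it rests on the analyticity of a known Gaussian kernel. Here there are two test channels, both unknown, and each determines the other. We show that they are exponential families, and that an accumulation point of the codebook forces their mean maps to be mutually inverse meromorphic functions. This is possible only if both channels are additive Gaussian. To our knowledge, no such structure theorem was previously available for this problem.

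Section II recalls the coding problem. Section III treats prescribed marginals, Section IV contains the main theorem, and Section V gives the doubly exponential law. Section VI lists what remains open. All proofs are in the appendices.

We write $\|X\|:=\sqrt{\mathbb E[X^2]}$, $\mathrm{KL}(\cdot\|\cdot)$ for Kullback-Leibler divergence, and $W_2$ for the Wasserstein-2 distance. A law on $\mathbb R$ is *discrete* if it is carried by a countable set. It is *locally finite* if its support has finitely many points in each bounded interval. Logarithms are natural.

## II. Problem Definition and Existing Results

Throughout, $p_X$ is a nonatomic law on $\mathbb R$ with finite variance $\sigma_X^2$, and
$$0<R<\infty,\qquad 0\le R_c<\infty,\qquad 0\le P\le\infty .$$

**Definition 1.** A stochastic encoder describes an i.i.d. sequence $X^n$ at rate $R$ to a stochastic decoder, with which it shares an independent uniform seed of rate $R_c$. The output $Y^n$ must be i.i.d., and its marginal must satisfy $\phi(p_X,p_Y)\le P$ for a given perception measure $\phi$. The infimum of the mean squared error per symbol, over all $n$ and all such systems, is $D(R,R_c,P|\phi)$.

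A *triple* is a Markov chain $X\leftrightarrow U\leftrightarrow Y$ with $X\sim p_X$, $\mathbb E[Y^2]<\infty$, and $U$ valued in a standard Borel space. It is *admissible* if
$$I(X;U)\le R,\qquad I(Y;U)\le R+R_c. \tag{1}$$
Since $U$ can be padded with irrelevant noise, structural statements must concern
$$V:=\mathbb E[X|U].$$
We call $p_V$ the *codebook distribution*. The Markov chain built from $p_{XV}$ and $p_{VY}$ is admissible if the original one is, and has the same distortion
$$\mathbb E[(X-Y)^2]=\|X-V\|^2+\|V-Y\|^2. \tag{2}$$

**Theorem 1** ([3], [5]; see [6, Theorem 1]).
$$D(R,R_c,P|\phi)=\inf\big\{\mathbb E[(X-Y)^2]:\ (X,U,Y)\text{ admissible},\ \phi(p_X,p_Y)\le P\big\}. \tag{3}$$

For $p_X=\mathcal N(0,1)$ and $\phi=W_2^2$, the least distortion in (3) with Gaussian $p_Y$ is [5, Theorems 2 and 4]
$$\overline D=1-\xi^2+(1-\xi-\sqrt P)_+^2,\qquad \xi:=\sqrt{(1-e^{-2R})(1-e^{-2(R+R_c)})}. \tag{4}$$
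Taking $U=Y$ and dropping the perception constraint gives the function studied in [6],
$$D_e(R,R_c):=\min\big\{\mathbb E[(X-Y)^2]:\ I(X;Y)\le R,\ H(Y)\le R+R_c\big\}. \tag{5}$$
At $R_c=0$ it describes entropy-constrained scalar quantization.

Let $D^*(R,R_c,P)$ be defined as in Definition 1, except that $Y^n$ need not be i.i.d. and the constraint is $\frac1nW_2^2(p_{X^n},p_{Y^n})\le P$. In our notation, its characterization is as follows.

**Theorem 2** ([7, Theorem 1 and Proposition 1]).
$$D^*(R,R_c,P)=\min\big\{\|X-V\|^2+(\|Y-V\|-\sqrt P)_+^2:\ (X,U,Y)\text{ admissible},\ p_Y=p_X\big\}. \tag{6}$$

Finally, $D(R)$ denotes Shannon's distortion-rate function. We say that *the Shannon lower bound is tight at rate $R$* if $X$ can be written as $V+N$ with $N$ Gaussian, independent of $V$, and $I(X;V)=R$.

## III. A Dichotomy for Prescribed Marginals

Fix $p_Y$ and $\kappa\ge0$, and consider
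$$\Psi:=\kappa\,\mathbb E[V^2]+\mathbb E[XY]. \tag{7}$$
Whatever $\phi$ is, a minimizer of (3) maximizes $\Psi$ with $\kappa=0$ among the admissible triples that share its marginals. Positive $\kappa$ will be needed for (6).

We use a condition that is vacuous when $X$ and $Y$ are both unbounded in both directions.

**(T)** For each choice of sign: if $\pm Y$ is bounded above, then $\mathbb E[e^{\pm\tau X}]<\infty$ for all $\tau>0$; and the same holds with $X$ and $Y$ interchanged.

**Theorem 3.** *Suppose that $(X,U,Y)$ maximizes $\Psi$ among the admissible triples with marginals $p_X$ and $p_Y$, that (T) holds, and that $Y$ is not almost surely a function of $U$. Then both constraints in (1) are tight, and $p_{XY|U}$ depends on $U$ only through $V$. Moreover, either $p_V$ is locally finite, or*
$$X=V+N_1,\qquad Y=b+c\,(V+N_2), \tag{8}$$
*where $b\in\mathbb R$, $c>0$, $N_i\sim\mathcal N(0,d_i)$ with $d_i>0$, and $V,N_1,N_2$ are independent.*

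*Proof:* Given in Appendix A. ∎

The proof starts by splitting and merging letters of $U$, which is a local form of the convex envelope method of Witsenhausen and Wyner [15]. An accumulation point then produces two exponential families that are dual in the sense of Letac [14]. There are many dual pairs; for example, the gamma family is dual to itself. The point is that optimality and (T) make both Laplace transforms entire, and the only dual pairs with entire transforms are Gaussian.

## IV. Discreteness of the Optimizers

The following is the main result.

**Theorem 4.** *For $\phi=W_2^2$, the infimum in (3) is attained, and every minimizer falls under at least one of the following cases:*

- *(a) $p_V$ is locally finite, and $p_{XY|U}$ depends on $U$ only through $V$;*
- *(b) $V=Y$ almost surely and $H(V)\le R+R_c$;*
- *(c) $P=0$ and $p_X$ is Gaussian;*
- *(d) $P=0$, $R_c=0$, and the Shannon lower bound is tight at rate $R$.*

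*In particular, $p_V$ is discrete whenever $P>0$. If $D(R,R_c,P|W_2^2)=D(R,R_c,\infty|W_2^2)$, then $p_Y$ is discrete as well.*

*Proof:* Given in Appendix B. ∎

Neither exception can be removed. In case (c), a jointly Gaussian triple is optimal [4, Proposition 1]. In case (d), (2) shows that the distortion is at least $2D(R)$. This value is achieved by adding two independent copies of $N$ to $V$, whatever the law of $V$ is. More generally, any optimal Shannon test channel, used twice, gives a minimizer at $P=R_c=0$. Hence Theorem 4 contains the Fix–Rose theorem for nonatomic sources.

Case (b) is a randomized quantizer of the kind that appears in (5). It requires $P\ge D_e(R+R_c,0)$. For smaller $P$, a source with bounded support therefore has only finitely supported optimal codebook distributions. This includes perfect realism, where the reconstruction itself is continuous.

For the Gaussian source, Theorem 4 confirms the suggestion of [6] at every rate: when the perception constraint is inactive, all optimal reconstructions are discrete. It also shows that the optimal codebook, which is Gaussian at $P=0$, becomes discrete as soon as $P>0$.

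For non-Gaussian sources, discreteness does not depend on the i.i.d. requirement.

**Theorem 5.** *Suppose $D^*(R,R_c,P)>D(R)$. Then $p_V$ is locally finite for every minimizer of (6), unless $p_X$ is Gaussian, or $R_c=0$ and the Shannon lower bound is tight at rate $R$.*

*Proof:* Given in Appendix C. ∎

Theorem 3 also applies to other perception measures.

**Corollary 1.** *Let $\phi(p_X,p_Y)=\mathrm{KL}(p_Y\|p_X)$ and $P<\infty$, and suppose $\mathbb E[e^{\tau X}]<\infty$ for all real $\tau$. Then the infimum in (3) is attained, and every minimizer has a locally finite $p_V$ or is of the form (8). For a Gaussian source, $p_V$ is thus locally finite whenever Gaussian reconstructions are suboptimal.*

*Proof:* Given in Appendix C. ∎

## V. How Much Common Randomness Is Needed

Let $p_X=\mathcal N(\mu_X,\sigma_X^2)$, fix $R$ and $P$, and define the normalized excess distortion
$$\varepsilon(R_c):=\sigma_X^{-2}D(R,R_c,P|W_2^2)-e^{-2R}.$$
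It is shown in [6, Theorem 11] by a compactness argument that $\varepsilon(R_c)>0$. The next result makes this explicit and finds the order of decay.

**Theorem 6.** *For all $P$ and $R_c$,*
$$\varepsilon(R_c)\ge\frac{e^{-4R-2R_c}}{64}\exp\Big(-\frac{8\pi e^{2R_c}}{1-e^{-2R}}\Big). \tag{9}$$
*If $P>\sigma_X^2(1-\sqrt{1-e^{-2R}})^2$, then*
$$\frac{2\pi}{e}\le\liminf_{R_c\to\infty}\frac{\log(1/\varepsilon(R_c))}{e^{2R_c}}\le\limsup_{R_c\to\infty}\frac{\log(1/\varepsilon(R_c))}{e^{2R_c}}\le\frac{2\pi}{e\,(1-e^{-2R})}. \tag{10}$$
*The same bounds hold with $D_e(R,R_c)$ in place of $D(R,R_c,P|W_2^2)$.*

*Proof:* Given in Appendix D. ∎

Below the stated threshold on $P$, the excess distortion stays positive even with unlimited common randomness [5]. Above it, excess distortion $\varepsilon$ requires $R_c=\frac12\log\log\frac1\varepsilon+O(1)$. The additive constant is determined to within $-\frac12\log(1-e^{-2R})$, which vanishes at high rate. By (4), Gaussian reconstructions have excess distortion $(1-e^{-2R})e^{-2R-2R_c}$ for large $R_c$, so they need exponentially more common randomness.

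The construction uses lattice Gaussian inputs, which are known to produce nearly Gaussian channel outputs [18]. Related approximation problems have been studied under a cardinality constraint [19], and under an entropy constraint at low and high signal-to-noise ratio [20], [21]. The converse in Theorem 6 assumes no bound on the cardinality or the entropy of the codebook.

## VI. Conclusion

With a finite rate of common randomness, optimal codebook distributions under squared error and Wasserstein-2 perception are discrete, apart from exceptions that we have listed. The advantage of scalar quantizers observed in [6] is one consequence of this fact.

We have not determined the number or the positions of the mass points, so the results do not give $D(R,R_c,P|W_2^2)$ in closed form. The exact constant in (10) is also open. So is the extension to vector sources, since the last step in the proof of Theorem 3 uses one complex variable.

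## Appendix A: Proof of Theorem 3

Centering $X$ and $Y$ changes $\Psi$ by a constant, so assume $\mathbb E[X]=\mathbb E[Y]=0$. Let $p_{X|u}$ and $p_{Y|u}$ be the conditional laws given $U=u$, with means $m_1(u)$ and $m_2(u)$. Put $q(\alpha,\beta):=\kappa\alpha^2+\alpha\beta$. Then $\Psi=\mathbb E[q(m_1(U),m_2(U))]$.

**1) Multipliers.** Let $\Gamma(r_1,r_2)$ be the supremum of $\Psi$ over triples with the given marginals, $I(X;U)\le r_1$, and $I(Y;U)\le r_2$. Time sharing, with the time-sharing variable included in $U$, averages $\Psi$. It also averages both informations, because the marginals are fixed. So $\Gamma$ is finite, nondecreasing, and concave, and it has a supergradient $(\lambda_1,\lambda_2)\ge0$ at $(R,R+R_c)$. Consequently our triple maximizes
$$L:=\Psi-\lambda_1I(X;U)-\lambda_2I(Y;U) \tag{11}$$
among all triples with the given marginals and finite informations. A constraint with a positive multiplier is tight.

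**2) Splitting a letter.** We claim that, for almost every $u$,
$$q(\alpha,\beta)\le\lambda_1\mathrm{KL}(\pi_1\|p_{X|u})+\lambda_2\mathrm{KL}(\pi_2\|p_{Y|u}) \tag{12}$$
for all laws $\pi_1,\pi_2$ that have finite divergences and finite means $m_1(u)+\alpha$ and $m_2(u)+\beta$.

Let $f,g$ be positive step functions with finitely many rational breakpoints and rational values. Take $\pi_1^u\propto f\,p_{X|u}$ and $\pi_2^u\propto g\,p_{Y|u}$, and let $\mathcal E$ be the set of $u$ for which this pair violates (12). For small $\eta>0$, split each $u\in\mathcal E$ into two letters with relative weights $\eta$ and $1-\eta$ and conditional laws
$$\pi_1^u\otimes\pi_2^u\qquad\text{and}\qquad\frac{p_{X|u}-\eta\pi_1^u}{1-\eta}\otimes\frac{p_{Y|u}-\eta\pi_2^u}{1-\eta}.$$
The marginals are preserved. Since $q$ is a quadratic form, $\Psi$ increases by $\frac{\eta}{1-\eta}\mathbb E[1_{\mathcal E}\,q(\alpha,\beta)]$. The laws at the second letter have densities $1+O(\eta)$ with respect to $p_{X|u}$ and $p_{Y|u}$, uniformly in $u$. Hence $I(X;U)$ increases by $\eta\,\mathbb E[1_{\mathcal E}\mathrm{KL}(\pi_1^U\|p_{X|U})]+O(\eta^2)$, and similarly for $I(Y;U)$. If $\mathcal E$ had positive probability, $L$ would increase.

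There are countably many pairs $(f,g)$, so outside one null set (12) holds for all of them. Given a general $\pi_i$, clip its density to $[1/n,n]$, approximate the result almost everywhere by step functions with values in $[1/n,n]$, and normalize. The means and divergences converge by dominated convergence. This proves (12).

**3) Both multipliers are positive.** Since $I(X;U)<\infty$, we have $p_{X|u}\ll p_X$ for almost every $u$, so $p_{X|u}$ is not a point mass. By hypothesis, $p_{Y|u}$ is not a point mass for a set of $u$ of positive probability. Fix such a $u$ at which (12) holds.

Let $\pi_i$ have density $1+\epsilon_if_i$, where $f_i$ is strictly increasing, has conditional mean zero, and satisfies $|f_i|\le1$. The divergences are at most $\epsilon_i^2$. So (12) gives $c_0\epsilon_1\epsilon_2\le\lambda_1\epsilon_1^2+\lambda_2\epsilon_2^2$ for some $c_0>0$ and all $\epsilon_1,\epsilon_2\in[0,1]$. This forces $\lambda_1,\lambda_2>0$, and both constraints are tight.

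**4) Merging letters.** Replace $p_{X|u}$ by $(1-\eta)p_{X|u}+\eta p_X$, and $p_{Y|u}$ by $(1-\eta)p_{Y|u}+\eta p_Y$. This multiplies $\Psi$ by $(1-\eta)^2$.

Let $r$ be the density of $p_{XU}$ with respect to $p_X\otimes p_U$, and let $\psi(z):=z\log z-z+1$. The decrease of $I(X;U)$ is the integral, under $p_X\otimes p_U$, of the nonnegative function $\psi(r)-\psi((1-\eta)r+\eta)$. After division by $\eta$, this function tends to $(r-1)\log r$, read as $+\infty$ at $r=0$. The same holds for $Y$, with density $r'$. Fatou's lemma and the maximality of $L$ give
$$\lambda_1\!\int(r-1)\log r\;\mathrm d(p_X\otimes p_U)+\lambda_2\!\int(r'-1)\log r'\;\mathrm d(p_Y\otimes p_U)\le2\Psi. \tag{13}$$
In particular $r,r'>0$ almost everywhere, and $\log r$ and $\log r'$ are integrable.

Let $U'$ be an independent copy of $U$. By Fubini's theorem, the two integrals in (13) equal $\mathbb E[\mathrm{KL}(p_{X|U'}\|p_{X|U})]$ and $\mathbb E[\mathrm{KL}(p_{Y|U'}\|p_{Y|U})]$. Also,
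$$2\Psi=\mathbb E\big[q\big(m_1(U')-m_1(U),\,m_2(U')-m_2(U)\big)\big].$$
Thus (13) is the reverse of the average of (12) with $(\pi_1,\pi_2)=(p_{X|u'},p_{Y|u'})$. It follows that this choice gives equality in (12) for almost every pair $(u,u')$.

Fix $u_0$ such that (12) holds at $u_0$, with equality for almost every $u'$, and such that $p_{X|u_0}$ and $p_{Y|u_0}$ are equivalent to $p_X$ and $p_Y$. We may also require the exponential moments supplied by (T) to be finite given $U=u_0$. Let $\mu_1,\mu_2$ be the centered versions of $p_{X|u_0},p_{Y|u_0}$, and put $M_i(s):=\int e^{sx}\mu_i(\mathrm dx)$.

**5) $M_1$ and $M_2$ are entire.** We show that $M_1(s)<\infty$ for all $s>0$. If $Y$ is bounded above, this follows from (T). Otherwise, conditioning $p_{Y|u_0}$ on a far right tail gives a law $\pi_2$ with finite divergence and arbitrarily large $\beta$. In (12), drop the term $\kappa\alpha^2\ge0$ and take $\pi_1\propto e^{\beta x/\lambda_1}1_{\{|x|\le n\}}\mu_1$ in centered coordinates. This gives
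$$\lambda_1\log\int_{|x|\le n}e^{\beta x/\lambda_1}\mu_1(\mathrm dx)\le\lambda_2\mathrm{KL}(\pi_2\|p_{Y|u_0}).$$
Letting $n\to\infty$ shows that $M_1(\beta/\lambda_1)<\infty$. The arguments for negative $s$ and for $M_2$ are the same. A Laplace transform that is finite on $\mathbb R$ is entire.

**6) Exponential form.** Put $\alpha(u):=m_1(u)-m_1(u_0)$ and $\beta(u):=m_2(u)-m_2(u_0)$. Take $u$ for which $(p_{X|u},p_{Y|u})$ gives equality in (12) at $u_0$.

Varying $\pi_2$ alone shows that $p_{Y|u}$ maximizes $\alpha(u)\beta-\lambda_2\mathrm{KL}(\pi_2\|p_{Y|u_0})$. Varying $\pi_1$ alone, and using $\alpha^2\ge2\alpha(u)\alpha-\alpha(u)^2$, shows that $p_{X|u}$ maximizes $(2\kappa\alpha(u)+\beta(u))\alpha-\lambda_1\mathrm{KL}(\pi_1\|p_{X|u_0})$. By the Gibbs variational principle,
$$p_{X|u}(\mathrm dx)\propto e^{(2\kappa\alpha(u)+\beta(u))x/\lambda_1}p_{X|u_0}(\mathrm dx),\qquad p_{Y|u}(\mathrm dy)\propto e^{\alpha(u)y/\lambda_2}p_{Y|u_0}(\mathrm dy). \tag{14}$$
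Define
$$F(z):=\frac{M_1'}{M_1}\Big(\frac z{\lambda_1}\Big),\qquad G(z):=2\kappa z+\frac{M_2'}{M_2}\Big(\frac z{\lambda_2}\Big).$$
These functions are meromorphic on $\mathbb C$. On $\mathbb R$ they are real, finite, and strictly increasing. Taking means in (14) gives
$$2\kappa\alpha(u)+\beta(u)=G(\alpha(u)),\qquad \alpha(u)=F(G(\alpha(u))). \tag{15}$$
Since $\alpha(U)=V-m_1(u_0)$, (14) and (15) show that $p_{XY|U}$ depends only on $V$.

**7) Rigidity.** If the real solutions of $F(G(z))=z$ have no finite accumulation point, then $p_V$ is locally finite by (15).

Otherwise, the identity theorem gives $F(G(z))=z$ on the complement of the poles of $G$, which is a connected open set. So $G$ is injective there. By Picard's theorem, a transcendental meromorphic function takes all but at most two values infinitely often. Hence $G$ is rational, and its degree is one. A finite pole of $G$ would have to be real by conjugation symmetry, but $G$ has no real pole. So $G$ is affine, and so is $F=G^{-1}$.

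It follows that $\log M_1$ and $\log M_2$ are quadratic, so $\mu_1$ and $\mu_2$ are Gaussian. The tilted laws in (14) are then translates of $\mu_1$ and $\mu_2$, and $\beta(u)$ is a fixed positive multiple of $\alpha(u)$. This is (8). ∎

## Appendix B: Proof of Theorem 4

Assume $\mathbb E[X]=0$ unless stated otherwise, and write $D$ for $D(R,R_c,P|W_2^2)$. We use two standard facts. First, the $W_2$-optimal coupling on the line is the monotone one, and it is given by a map when the first marginal is nonatomic [24, Ch. 2]. Second, if $Y$ is a function of $U$, then $I(Y;U)=H(Y)$, which is infinite unless $p_Y$ is discrete.

The first lemma removes the bounded support assumption from the attainment statement in [6, Theorem 7]. The stability of conditional means that it uses also appears in [7, Lemma 1].

**Lemma 1.** *The infimum in (3) is attained if $\phi$ is $W_2^2$ or the Kullback-Leibler divergence.*

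*Proof:* By (2), there is a minimizing sequence $(X,V_k,Y_k)$ with $V_k=\mathbb E[X|V_k]$. It is bounded in $L^2$, so a subsequence converges in law to some $(X,V,Y)$. For bounded continuous $g$, the identity $\mathbb E[(X-V_k)g(V_k)]=0$ passes to the limit by uniform integrability. Hence $V=\mathbb E[X|V]$.

Form the Markov chain with pair laws $p_{XV}$ and $p_{VY}$. Its distortion is given by (2). The two terms of (2), the two informations, and $\phi$ are all lower semicontinuous under weak convergence. So this chain is a minimizer. ∎

The next lemma is the interpolation argument of Freirich, Michaeli, and Meir [16], together with its equality case.

**Lemma 2.** *For an admissible triple, let $Z:=\mathbb E[X|Y]$ and $\omega:=W_2(p_X,p_Z)$. Then*
$$D\le\|X-Z\|^2+(\omega-\sqrt P)_+^2. \tag{16}$$
*Suppose that $P>0$ and the triple is a minimizer. Generate $\bar X\sim p_X$ from $Y$ through the monotone coupling. Then*
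$$Y=(1-\theta)Z+\theta\bar X \tag{17}$$
*for some $\theta\in[0,1)$, with $\theta=0$ if $P=\infty$. If $\theta>0$, the coupling $(Z,\bar X)$ is monotone.*

*Proof:* Let $\theta:=0$ if $\omega\le\sqrt P$, and $\theta:=1-\sqrt P/\omega$ otherwise. Generate $X'\sim p_X$ from $Z$ with $\|X'-Z\|=\omega$. The output $(1-\theta)Z+\theta X'$ is feasible, and its distortion is the right side of (16).

For a minimizer, $D=\|X-Z\|^2+\|Y-Z\|^2$, so $\|Y-Z\|\le(\omega-\sqrt P)_+$. This proves (17) when $\theta=0$. When $\theta>0$,
$$\omega\le\|\bar X-Z\|\le\|\bar X-Y\|+\|Y-Z\|\le\sqrt P+(\omega-\sqrt P).$$
Equality throughout gives (17) and shows that $(Z,\bar X)$ is an optimal coupling. ∎

**Lemma 3.** *For $P>0$, every minimizer satisfies (T).*

*Proof:* By symmetry, it suffices to consider upper tails. If $X$ is bounded above, so is $Y$, by (17). Now suppose that $Y$ is bounded above. If $\theta>0$, monotonicity gives constants $z_0,x_0$ with $Z\ge z_0$ on $\{\bar X>x_0\}$. Then (17) shows that $X$ is bounded above.

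It remains to treat $Y=\mathbb E[X|Y]$. Translate all variables so that $Y\le0$, and suppose that $\mathbb E[e^{\tau X}]=\infty$ for some $\tau>0$. Then there are arbitrarily large $m$ with $\epsilon:=\mathbb P(X>m)\ge e^{-2\tau m}$. Put
$$\mathcal A:=\{X>m\},\qquad\mathcal B:=\{\bar X>m\},\qquad\epsilon':=\mathbb P(\mathcal A\setminus\mathcal B)=\mathbb P(\mathcal B\setminus\mathcal A)\le\epsilon.$$
Define a new joint law of $(X,U',Y,\bar X)$ with three parts, indexed by $J\in\{1,2,3\}$:

1. The old law restricted to $(\mathcal A\cup\mathcal B)^c$, with $U'=U$.
2. A new letter of mass $\epsilon$, under which $X$ and $(Y,\bar X)$ are independent, with their old laws given $\mathcal A$ and given $\mathcal B$, respectively.
3. A new letter of mass $\epsilon'$, under which they are independent, with their old laws given $\mathcal B\setminus\mathcal A$ and given $\mathcal A\setminus\mathcal B$, respectively.

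The laws of $X$ and of $(Y,\bar X)$ are unchanged. Conditional independence holds in the first part because $(\mathcal A\cup\mathcal B)^c$ is a product event. Let the new output be $Y':=m$ in the second part and $Y':=Y$ elsewhere. Then $|\bar X-Y'|\le|\bar X-Y|$, so $W_2^2(p_X,p_{Y'})\le P$.

With $\bar x:=\mathbb E[X|\mathcal B\setminus\mathcal A]\le m$ and $\bar y:=\mathbb E[Y|\mathcal A\setminus\mathcal B]\le0$, the correlation between source and output changes by
$$m\,\mathbb E[X1_{\mathcal A}]+\epsilon'\bar x\bar y-\mathbb E[XY1_{\mathcal A\setminus\mathcal B}]-\mathbb E[XY1_{\mathcal B}]\ \ge\ \epsilon m^2-\mathbb E[Y^21_{\mathcal B}].$$
Here expectations refer to the old law. We used $\mathbb E[XY1_{\mathcal A\setminus\mathcal B}]\le\epsilon'm\bar y\le\epsilon'\bar x\bar y$ and $\mathbb E[X|Y,\bar X]=Y$. The second moment of the output changes by $\epsilon m^2-\mathbb E[Y^21_{\mathcal B}]$. By monotonicity, $|Y|$ is bounded on $\mathcal B$, uniformly for large $m$. So the distortion falls by at least $\epsilon(m^2-O(1))$.

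As for the rates,
$$I(X;U')\le H(J)+I(X;U\,|\,1_{\mathcal A\cup\mathcal B})\le R+2H(J).$$
The same argument applied to $(Y,\bar X)$, of which $Y'$ is a function, gives $I(Y';U')\le R+R_c+2H(J)$. Moreover, $H(J)=O(\epsilon\log\frac1\epsilon)=O(\epsilon m)$.

Now time-share, with weight $2H(J)/R$, with an independent pair that has marginals $p_X$ and $p_{Y'}$. This restores (1), keeps the output law, and adds $O(\epsilon m)$ to the distortion. For large $m$ the net change is negative, which contradicts minimality. ∎

The next lemma turns any standardized input into a test channel for an exactly Gaussian source. It is used again in Appendix D.

**Lemma 4.** *Let $U$ be real with mean $0$ and variance $1$, and let $0<\rho<1$. Let $S:=\rho U+\sqrt{1-\rho^2}N$ with $N\sim\mathcal N(0,1)$ independent of $U$, and let $p$ be the density of $S$. Put $\zeta:=S+p'(S)/p(S)$. Define $h$ by requiring $S+h$ to be the increasing function of $S$ with law $\mathcal N(0,1)$. Then $I(S+h;U)\le-\frac12\log(1-\rho^2)$, and*
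$$\mathbb E[U|S]=\rho S+\frac{1-\rho^2}{\rho}\zeta,\qquad\mathbb E[hU]=-\frac\rho2\|h\|^2+\frac{1-\rho^2}{\rho}\mathbb E[h\zeta], \tag{18}$$
$$\|h\|^2\le2\,\mathrm{KL}(p_S\|\mathcal N(0,1))\le\|\zeta\|^2. \tag{19}$$

*Proof:* The information bound is the capacity of the Gaussian channel. Differentiating $p$ gives $\mathbb E[\rho U|S]=S+(1-\rho^2)p'(S)/p(S)$ (Tweedie's formula), which is the first identity. The second follows from it, because $\|S+h\|=\|S\|$ gives $\mathbb E[hS]=-\frac12\|h\|^2$. The inequalities in (19) are Talagrand's inequality [22] and the Gaussian logarithmic Sobolev inequality [23]. ∎

**Lemma 5.** *For $p_X=\mathcal N(0,1)$ and $P>0$, we have $D<\overline D$.*

*Proof:* We use a Hermite perturbation, as in Abbe and Zheng [17]. Let $k\ge4$ be even, let $H_k$ be the orthonormal Hermite polynomial of degree $k$, and let $U$ have density $1+\epsilon H_k$ with respect to $\mathcal N(0,1)$. For small $\epsilon>0$ this density is at least $\frac12$, and $U$ has mean $0$ and variance $1$.

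Apply Lemma 4 twice, with independent noises and with $\rho_1^2=1-e^{-2R}$ and $\rho_2^2=1-e^{-2(R+R_c)}$. Then $X:=S_1+h_1$, $U$, and $Y:=S_2+h_2$ form an admissible triple. Below, $C$ and $c_0$ are positive constants that depend only on $(R,R_c,P)$, and the estimates hold for fixed $k$ and sufficiently small $\epsilon$.

The density of $S_i$ with respect to $\mathcal N(0,1)$ is $1+\epsilon\rho_i^kH_k$. Put $\delta:=\epsilon\rho_2^k\ge\epsilon\rho_1^k$. Bounding the divergence in (19) by the $\chi^2$-divergence gives $\|h_i\|^2\le2\delta^2$. Since $H_k'=\sqrt kH_{k-1}$, dominated convergence gives $\|\zeta_i\|^2=(1+o(1))k\epsilon^2\rho_i^{2k}$ as $\epsilon\to0$. By (18),
$$a:=\mathbb E[XY]=\xi+\rho_2\mathbb E[h_1U]+\rho_1\mathbb E[h_2U]+\mathbb E[h_1h_2]$$
satisfies $|a-\xi|\le C\sqrt k\,\delta^2$. Also by (18), $Z=\mathbb E[X|Y]$ satisfies
$$Z-aY=\frac{\rho_1(1-\rho_2^2)}{\rho_2}\zeta_2+(\xi-a)Y-\xi h_2+\mathbb E[h_1|S_2].$$
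The last three terms have norm at most $C\delta$. Hence $w:=\|Z-aY\|^2\ge c_0k\delta^2$ if $k$ is large, and $w\to0$ as $\epsilon\to0$.

We have $\|Z\|^2=a^2+w$ and $W_2^2(p_X,p_Z)\le\|Y-Z\|^2=(1-a)^2+w$. So (16) gives
$$D\le f(a,w):=1-a^2-w+\Big(\sqrt{(1-a)^2+w}-\sqrt P\Big)_+^2.$$
The function $f$ is continuously differentiable near $(\xi,0)$, with $f(\xi,0)=\overline D$ and $\partial_wf(\xi,0)=-\min\{1,\sqrt P/(1-\xi)\}<0$. Therefore $D-\overline D\le(C\sqrt k-c_0k)\delta^2$, which is negative for large $k$. ∎

**Lemma 6.** *If (8) holds, both constraints in (1) are tight, and $p_Y=p_X$, then either $p_X$ is Gaussian, or $R_c=0$ and the Shannon lower bound is tight at rate $R$.*

*Proof:* If $R_c=0$, the second alternative holds by definition. If $R_c>0$, then $I(V;V+N_2)>I(V;V+N_1)$, so $d_2<d_1$. Let $S:=V+N_2$. Comparing means gives $b=0$. So $cS$ has the law of $S$ plus independent $\mathcal N(0,d_1-d_2)$ noise, and comparing variances gives $c>1$.

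The characteristic function of $S$ thus satisfies $\chi(t)=\chi(t/c)\,e^{-(d_1-d_2)t^2/(2c^2)}$. Iterating this identity shows that $S$ is Gaussian, and hence so is $X$. ∎

We can now prove Theorem 4. Minimizers exist by Lemma 1; fix one.

**1) $P=0$.** Here $p_Y=p_X$, so (T) holds and $Y$ is not a function of $U$. Theorem 3 and Lemma 6 give (a), (c), or (d).

**2) $P>0$ and $Y$ is a function of $U$.** Then $H(Y)\le R+R_c$. If $\theta>0$, (17) would make the nonatomic variable $\bar X$ a function of the discrete variable $Y$. So $\theta=0$ and $Y=\mathbb E[X|Y]$.

We claim that $I(X;Y)=R$. Suppose instead that $I(X;Y)<R$. Every coupling of $p_X$ and $p_Y$ with mutual information at most $R$ is feasible with $U=Y$. The monotone coupling has mutual information at most $H(Y)<\infty$, so a small amount of it can be mixed into $p_{XY}$. Minimality then forces $D=W_2^2(p_X,p_Y)\le P$. Hence $Y$ is a monotone function of $X$, and $H(Y)=I(X;Y)<R$.

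Cut a small end piece off one cell of this quantizer, and use centroids as outputs. The entropy stays below $R$ and the distortion falls strictly. The perception loss is at most the distortion, so it stays below $P$. This contradicts minimality and proves the claim.

It follows that $I(X;U|Y)=I(X;U)-I(X;Y)=0$. So $V=\mathbb E[X|Y]=Y$, which is case (b).

**3) $P>0$ and $Y$ is not a function of $U$.** By Lemma 3 and Theorem 3, case (a) holds unless (8) does. Suppose that (8) holds, and let $p$ be the density of $S:=V+N_2$. It extends to an entire function with $|p(z)|\le Ce^{|z|^2/(2d_2)}$. Tweedie's formula gives $Z=S+d_2p'(S)/p(S)$, so (17) becomes
$$\theta\bar X=b+(c-1+\theta)S-(1-\theta)d_2\frac{p'(S)}{p(S)}. \tag{20}$$
If $\theta=0$, then $p'/p$ is affine, and $S$ is Gaussian.

If $\theta>0$, then (20) says that $\bar X=T(S)$ for a meromorphic function $T$. Since $\theta<1$, $T$ has a pole at every zero of $p$. The coupling $(S,\bar X)$ is monotone, so the distribution functions satisfy $\Phi_X(T(z))=\Phi_S(z)$ for real $z$. By (8), both $\Phi_X$ and $\Phi_S$ are entire. The identity therefore holds wherever $p(z)\neq0$.

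Near a pole, $T$ takes every value of sufficiently large modulus, while $\Phi_S$ stays bounded. A zero of $p$ would thus make $\Phi_X$ bounded on $\mathbb C$, contrary to Liouville's theorem. So $p$ has no zeros. By Hadamard's factorization theorem, $p$ is the exponential of a quadratic, and $S$ is again Gaussian.

In either case, dividing characteristic functions shows that $V$ is Gaussian. So $X$ and $Y$ are Gaussian. After scaling, (4) gives $D\ge\overline D$, contrary to Lemma 5. Hence (a) holds.

**4) The reconstruction.** If $D(R,R_c,P|W_2^2)=D(R,R_c,\infty|W_2^2)$, our triple is also a minimizer for $P=\infty$. So we may take $P=\infty$, and then $Y=\mathbb E[X|Y]$. In the situation of 2), $Y$ has finite entropy and is discrete.

In the situation of 3), let $v_j$ be the atoms of $V$. By (14), there are weights $w_j>0$ and a measure $\nu$ with
$$\mathbb P(V=v_j,\,Y\in\mathrm dy)=w_je^{v_jy/\lambda_2}\nu(\mathrm dy).$$
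The convex function $K(y):=\sum_jw_je^{v_jy/\lambda_2}$ is finite for $p_Y$-almost every $y$. If $Y$ is unbounded above, $K$ is therefore finite for all large $y$. If $Y$ is bounded above, then so is $V$, because (15) with $\kappa=0$ reads $\alpha(u)=F(\beta(u))$. Again $K$ is finite for all large $y$. The same reasoning applies on the left, so $K$ is finite and analytic on $\mathbb R$.

The identity $Y=\mathbb E[X|Y]=\mathbb E[V|Y]$ says that $\lambda_2K'(y)=yK(y)$ on the support of $p_Y$. If that support had a finite accumulation point, we would have $K(y)=K(0)e^{y^2/(2\lambda_2)}$ on $\mathbb R$. By uniqueness of Laplace transforms, the atomic measure $\sum_jw_j\delta_{v_j}$ would then have a Gaussian density, which is impossible. So $p_Y$ is locally finite. ∎

## Appendix C: Proofs of Theorem 5 and Corollary 1

For Theorem 5, assume $\mathbb E[X]=0$, and put $a:=\mathbb E[V^2]$ and $a':=\mathbb E[VY]=\mathbb E[XY]$. By time sharing, the pairs $(a,a')$ produced by admissible triples with $p_Y=p_X$ form a convex set. The objective in (6) is
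$$\sigma_X^2-a+\Big(\sqrt{\sigma_X^2+a-2a'}-\sqrt P\Big)_+^2.$$
At a minimizer, $\omega:=\|Y-V\|>0$, because the nonatomic variable $Y$ is not a function of $U$. The objective is thus differentiable there, with gradient $-(1-\theta,\,2\theta)$, where $\theta:=(1-\sqrt P/\omega)_+$. So the minimizer maximizes $(1-\theta)a+2\theta a'$ over the convex set.

If $\theta=0$, it maximizes $a$, and $D^*=\sigma_X^2-a=D(R)$, contrary to the hypothesis. Hence $\theta>0$, and the triple maximizes (7) with $\kappa=(1-\theta)/(2\theta)$. Condition (T) holds because $p_Y=p_X$. Theorem 3 and Lemma 6 complete the proof. ∎

For Corollary 1, existence follows from Lemma 1. A minimizer has $p_Y\ll p_X$. So $Y$ is nonatomic, and it is bounded on every side on which $X$ is bounded. Together with the moment assumption, this verifies the hypotheses of Theorem 3. Finally, if $X$ is Gaussian and (8) holds, then $V$ and $Y$ are Gaussian. ∎

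## Appendix D: Proof of Theorem 6

By scaling, let $p_X=\mathcal N(0,1)$. Put $d:=e^{-2R}$ and $\rho:=\sqrt{1-d}$. In the construction below, $Y$ is a one-to-one function of $U$, and the converse applies to every admissible triple. So both parts also cover $D_e$.

**1) Achievability.** Let $\Lambda$ take values $x\in\Delta\mathbb Z$ with probabilities proportional to $e^{-x^2/2}$. Riemann sums show that, as $\Delta\to0$, its variance $v$ tends to $1$, its law tends to $\mathcal N(0,1)$ in $W_2$, and
$$H(\Lambda)=\tfrac12\log(2\pi e/\Delta^2)+o(1).$$
Apply Lemma 4 to $U:=\Lambda/\sqrt v$, and set $X:=S+h$ and $Y:=\rho U$. Then $I(X;U)\le R$ and $I(Y;U)=H(\Lambda)$. Also $W_2(p_X,p_Y)\to1-\rho<\sqrt P$. By (18) and (19),
$$\mathbb E[(X-Y)^2]=d+\rho^2\|h\|^2-2d\,\mathbb E[h\zeta]\le d+2\|\zeta\|^2.$$

We have $S=(\rho/\sqrt v)(\Lambda+\tau N)$ with $\tau^2:=vd/\rho^2$. Completing the square and applying Poisson summation, we find that the density of $\Lambda+\tau N$ at $s$ is proportional to
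$$e^{-s^2/(2(1+\tau^2))}\,\Theta\Big(\frac s{1+\tau^2}\Big),\qquad\Theta(y):=1+2\sum_{j\ge1}\vartheta^{j^2}\cos\frac{2\pi jy}{\Delta},$$
where $\vartheta:=\exp\big(-\frac{2\pi^2\tau^2}{(1+\tau^2)\Delta^2}\big)$. Here $\tau^2/(1+\tau^2)\to d$ and $\sup|\Theta'/\Theta|=O(\vartheta/\Delta)$.

Since $\mathbb E[S^2]=1$ and $\mathbb E[Sp'(S)/p(S)]=-1$, we have $\|\zeta\|=\min_t\|tS+p'(S)/p(S)\|$. Choosing $t$ to cancel the contribution of the Gaussian factor gives
$$\|\zeta\|^2=O(\vartheta^2/\Delta^2)=\exp\big(-(4\pi^2d+o(1))\Delta^{-2}\big).$$
Fix $\eta\in(0,1)$ and take $\Delta^{-2}=(1-\eta)e^{2(R+R_c)}/(2\pi e)$. For large $R_c$ the triple is feasible, and
$$\varepsilon(R_c)\le\exp\Big(-\big((1-\eta)\tfrac{2\pi}{e}+o(1)\big)e^{2R_c}\Big).$$
Letting $\eta\to0$ proves the first inequality in (10).

**2) Converse.** Consider an admissible triple with distortion at most $d+\epsilon$, where $\epsilon>0$. Since $\|X-V\|^2\ge d$, (2) gives $\|V-Y\|^2\le\epsilon$. Moreover,
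$$\mathbb E\big[\mathrm{KL}(p_{X|V}\|\mathcal N(V,d))\big]=I(X;V)-R+\frac{\|X-V\|^2-d}{2d}\le\frac\epsilon{2d}.$$
By convexity and Pinsker's inequality, $\mathcal N(0,1)$ and $p_V*\mathcal N(0,d)$ are within $\sqrt{\epsilon/d}$ in $L^1$. Hence
$$\big|\mathbb E[e^{itV}]-e^{-\rho^2t^2/2}\big|\le\sqrt{\epsilon/d}\;e^{dt^2/2},\qquad t\in\mathbb R. \tag{21}$$

Suppose that $T>0$ and $\delta\le\frac12$ satisfy $\sqrt{\epsilon/d}\,e^{dT^2/2}\le\delta$. We test the pair $(V,Y)$ with the Fejér kernel
$$k(x):=\frac1T\int_{-T}^T\Big(1-\frac{|t|}T\Big)e^{itx}\,\mathrm dt=\Big(\frac{\sin(Tx/2)}{Tx/2}\Big)^2.$$
Let $\varphi$ be the density of $\mathcal N(0,\rho^2)$, and let $f_T$ be its convolution with the probability density $\frac T{2\pi}k$. By (21), for every $y$,
$$\mathbb E[k(V-y)]\le\frac{2\pi}Tf_T(y)+\delta.$$
We also have $-\log(k(x)+\delta)\le\frac14T^2x^2\log\frac1\delta$ for all $x$. For $|Tx|\le2$ this follows from $k(x)\ge1-T^2x^2/12$, and for $|Tx|>2$ from $k\ge0$.

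Apply the Donsker–Varadhan inequality to $\mathrm{KL}(p_{V|Y=y}\|p_V)$ with test function $\log(k(\cdot-y)+\delta)$, and average over $y$. This gives
$$R+R_c\ge I(V;Y)\ge-\frac{T^2\epsilon}4\log\frac1\delta-\mathbb E\Big[\log\Big(\frac{2\pi}Tf_T(Y)+2\delta\Big)\Big]. \tag{22}$$

To prove (9), take
$$T:=\frac{2\sqrt{2\pi}}{\rho}e^{R+R_c},\qquad\delta:=\frac18e^{-(R+R_c)},\qquad\epsilon:=d\delta^2e^{-dT^2}.$$
This $\epsilon$ is the right side of (9). Since $f_T\le1/(\rho\sqrt{2\pi})$, (22) would give
$$\log\frac43\le\frac14\big(dT^2e^{-dT^2}\big)\Big(\delta^2\log\frac1\delta\Big)\le\frac1{8e^2},$$
which is false. So no admissible triple has distortion at most $d+\epsilon$.

To prove the last inequality in (10), apply (22) to minimizers with $\epsilon=\varepsilon(R_c)$, which tends to $0$ by part 1). Fix $\eta\in(0,1)$, and take $dT^2=(1-\eta)\log\frac1\epsilon$ and $\delta=\epsilon^{\eta/2}/\sqrt d$. Then $T\delta\to0$, the first term on the right of (22) tends to $0$, and $f_T\to\varphi$ uniformly.

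By (21) and $\|V-Y\|\to0$, the law of $Y$ converges weakly to $\mathcal N(0,\rho^2)$. For each $\eta'>0$, the function $\log(\varphi+\eta')$ is bounded and continuous, and it eventually dominates $\log(f_T+T\delta/\pi)$. Letting $R_c\to\infty$ and then $\eta'\to0$, we obtain
$$\limsup\mathbb E\big[\log(f_T(Y)+T\delta/\pi)\big]\le\int\varphi\log\varphi=-\tfrac12\log(2\pi e\rho^2).$$
So (22) gives $R+R_c\ge\log\frac T{2\pi}+\frac12\log(2\pi e\rho^2)-o(1)$, that is,
$$e^{2R_c}\ge(1-o(1))(1-\eta)\,\frac{e\rho^2}{2\pi}\log\frac1{\varepsilon(R_c)}.$$
Letting $\eta\to0$ completes the proof. ∎
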